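# Equal quality in return: insurers' incentives under reciprocal cyber data sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study data quality when competing insurers receive their rivals' data only at the quality that they contribute. The model is a linear Cournot market with $n$ identical insurers, a common claim cost, Gaussian data noise and observable quality. The outcome depends on who sees the degraded data. If better contributors see the copies given to worse ones, then no two investing insurers choose the same quality, for any claim distribution with finite variance. Under diminishing returns to data, we find all pure equilibria of this game. We then bound the common quality that any rule returning at least equal quality can sustain. The bound is attained for normal claims, under conditions on the prior variance and the investment cost. With normal claims and logarithmic investment costs, a rule returning exactly equal quality can sustain equal positive investments, for some parameter values, if and only if $n\le 8$.

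## 1. Introduction

Cyber insurers have little data with which to price their policies, and European policy makers have encouraged them to pool what they have. The industry has attached a condition: a firm that contributes should obtain "an equal quantity and quality of data in return" (Insurance Europe, 2020).

Barreto et al. (2023) show why such a condition matters. In their duopoly, a sharing mandate leaves at most one insurer investing in data quality. Their mandate, however, gives each firm everything, whatever it contributes. The condition itself is never imposed. This leads to our research question: *If insurers receive equal quality in return, will they supply equal quality?*

The condition is ambiguous in a way that looks harmless. A poor contributor must be given a degraded copy of a good contributor's data, and the better contributors may or may not see that copy. We call the first arrangement *open exchange*. The second, with a suitable choice of noise, is *blind exchange*. We obtain four results.

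1. Under open exchange, investing insurers never tie, whatever the claim distribution (of finite variance) and the smooth investment cost. With diminishing returns to data, the pure equilibria are explicit *ladders*. If the investment cost is also logarithmic or convex, even the last insurer on the ladder knows at least as much as the whole market does in any pure equilibrium under a mandate.
2. Under any reciprocal rule, the marginal incentive to maintain a common quality is at most $\lambda_n=(3n^2-3n+2)/(n+1)^3$ times the marginal value of data. For normal claims with large enough variance, and logarithmic or convex costs, secret noise attains this bound.
3. With the normal claims and logarithmic costs of Barreto et al., no rule returning exactly equal quality sustains equal positive investments among nine or more insurers. Blind exchange does so among eight or fewer, for suitable parameters.
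4. With eight or more insurers, diminishing returns and concave investment costs, every ladder collects more data than any equal-investment equilibrium of any reciprocal rule.

Section 2 reviews related work and Section 3 sets out the model. Section 4 presents the equilibria, Section 5 treats heavy tails, and Section 6 concludes.

## 2. Related work

The closest work is by Hakim et al. (2026). In their fair-exchange contract, each pair of agents swaps the smaller of their two amounts of data. They obtain a lattice of equilibria and build the largest one from the bottom up. For identical agents it is symmetric. Our ladder is also built from the bottom up, and a similar serial structure appears in Moulin and Shenker (1992). However, the agents of Hakim et al. do not compete, so it is irrelevant to them what others know. We show that competition reverses the incentive at a tie.

In oligopoly theory, Gal-Or (1985) lets firms garble what they disclose, and Li et al. (1987) study costly research. Kirby (1988) introduces quid pro quo access to a pool, and Liu and Rahimian (2026) add privacy noise to it. In these last two papers, signal quality is given and access is all or nothing. Tsoy and Konstantinov (2023) and Colin-Mourre et al. (2026) study how competitors share data that they already hold. Chen et al. (2023) corrupt shared data to reward collection among agents who do not compete.

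We borrow several ideas. The linear treatment of the second stage goes back to Radner (1962); see also Lambert et al. (2018). Ponssard (1979) computes the value of information held by $k$ Cournot firms. Hellwig and Veldkamp (2009) observe that the value of public information has a kink at the amount that others acquire. Bergemann and Morris (2013) treat the correlation of private noise as a design variable. We know of no earlier analysis of quality-matched exchange among competitors who choose their quality.

## 3. Market model

There are $n\ge2$ insurers. Insurer $i$ issues $q_i\in\mathbb R$ policies at the premium $a-b\sum_jq_j$, where $a,b>0$. Each policy costs $C$, a common random variable with mean zero and variance $\sigma\in(0,\infty)$. We do not assume that $C$ is normal unless we say so.

A risk assessment gives insurer $i$ the signal $Z_i=C+E_i$. The errors $E_i\sim\mathcal N(0,m_i)$ are independent of each other and of $C$. We measure quality by the precision $s_i=1/m_i\ge s_0=1/m_0$, and say that the insurer *invests* if $s_i>s_0$. Precision costs $h(s_i)$, where $h$ is continuously differentiable and unbounded, with $h(s_0)=0$ and $h'>0$. Some results use the condition

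$$s\,h'(s)\text{ is nondecreasing}, \tag{E}$$

which holds for logarithmic and for convex costs.

Independent Gaussian signals of total precision $T$ are equivalent to one signal of precision $T$. Let $V(T)$ be the variance of the conditional mean of $C$ given such a signal, and let $\mu_2,\mu_3$ be the conditional central moments. By Guo et al. (2011, Propositions 7 and 9), $V$ is smooth on $(0,\infty)$, with

$$V'=\mathbb E[\mu_2^2]>0,\qquad V''=\mathbb E[\mu_3^2-2\mu_2^3]. \tag{1}$$

We speak of *diminishing returns* if $V$ is concave on $[ns_0,\infty)$. This holds for normal $C$, where $V(T)=\sigma-1/(\tau+T)$ with $\tau=1/\sigma$.

The *baseline model* is that of Barreto et al., with $n$ firms: $C$ is normal and $h(s)=\log_\alpha(s/s_0)$ with $\alpha>1$. There we write $\kappa=b/\log\alpha$, so that $bh'(s)=\kappa/s$.

### 3.1. Game formulation

In the first stage the insurers choose precisions, which become public. In the second they exchange data and choose quantities.

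A *sharing rule* assigns to each profile of precisions an information set $\mathcal F_i$ for each insurer. These sets may depend on $Z=(Z_1,\dots,Z_n)$ and on any randomization independent of $(C,Z)$. An equal-quality swap with every rival gives insurer $i$ the total precision

$$T_i=\sum_{j=1}^n\min(s_i,s_j).$$

We call a rule **reciprocal** if $\mathcal F_i$ always contains every $Z_j$ with $s_j\le s_i$, and $\operatorname{Var}\mathbb E[C\mid\mathcal F_i]\ge V(T_i)$. It is **exact** if, in addition, this inequality is always an equality. We use four reciprocal rules.

- **Mandate.** Everyone observes $Z$.
- **Open exchange.** Write $Z_j=Y_j(s_j)/s_j$, where $Y_j(t)=tC+B_j(t)$ and the $B_j$ are independent Brownian motions. Insurer $i$ observes each path $Y_j$ up to time $\min(s_i,s_j)$. Thus each pair swaps equally long initial segments of its records.
- **Blind exchange.** If $s_j\le s_i$, insurer $i$ observes $Z_j$. Otherwise it privately observes $Z_j+\eta_{ij}$, where $\eta_{ij}\sim\mathcal N(0,1/s_i-1/s_j)$. For each $j$, the noise terms of two or more recipients with the same precision are jointly normal and sum to zero. Noise is independent across contributors and across precision levels.
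- **Lenient exchange.** For $n\ge3$, insurers with at least the second-highest precision in the profile observe $Z$, and the others are treated as in blind exchange. For $n=2$ this rule is blind exchange.

Open and blind exchange are exact. At every profile they give each insurer equally accurate knowledge of $C$.

### 3.2. Second stage game

Let $P_i=\mathbb E[\,\cdot\mid\mathcal F_i]$, an orthogonal projection on $L^2$, and let $M=I+\sum_jP_j$.

**Lemma 1.** *The second stage has a unique square-integrable equilibrium, $bq_i=P_iM^{-1}(a-C)$. The expected net profit $J_i$ satisfies*

$$bJ_i=\frac{a^2}{(n+1)^2}+\Pi_i-bh(s_i),\qquad \Pi_i=\|P_iM^{-1}C\|^2 .$$

*If all insurers observe a given subset of the signals, and $P_0$ is the expectation conditional on that subset, then*

$$\Pi_i=\frac{\|P_0C\|^2}{(n+1)^2}+\|P_iM^{-1}X\|^2,\qquad X=\mathbb E[C\mid Z]-P_0C. \tag{2}$$

*Proof.* Let $\theta=a-C-b\sum_jq_j$. Profits are strictly concave in own quantity, and the first order conditions are $bq_i=P_i\theta$. Hence $M\theta=a-C$, which has a unique solution because $M\ge I$. The operating profit is $\mathbb E[q_i\theta]=\|P_i\theta\|^2/b$.

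Every $P_j$ fixes the range of $P_0$ and preserves its orthogonal complement. The same is true of the constants. On these two spaces $M$ acts as $n+1$. Finally, every $P_j$ annihilates $C-\mathbb E[C\mid Z]$. Both decompositions follow. ∎

### 3.3. First stage game

From now on, Nash equilibrium (NE) refers to the game with payoffs $J_i$. A rule **sustains** $s>s_0$ if $(s,\dots,s)$ is a NE.

Suppose that all rivals choose $s$, and let $\Pi(t)$ be the value of $\Pi_1$ when insurer 1 chooses $t$. Every reciprocal rule has $\Pi(s)=V(ns)/(n+1)^2$. The next result limits how hard a rule can punish a deviation.

**Lemma 2.** *(a) For $t<s$, put $A=V(t+(n-1)s)-V(t)$, $D=V(nt)-V(t)$ and $z=\frac{n-1}{n+1}(1-D/A)$. Every reciprocal rule satisfies*

$$(n+1)^2\,\Pi(t)\ge V(t)+\frac{D}{(1+z)^2}. \tag{3}$$

*(b) For $t>s$, put $A=V(t+(n-1)s)-V((n-1)s)$ and $D=V(ns)-V((n-1)s)$. Every reciprocal rule satisfies (4), and every exact rule satisfies (5):*

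$$\Pi(t)\ge\frac{V(t+(n-1)s)}{(n+1)^2}, \tag{4}$$

$$\Pi(t)\ge\frac{V((n-1)s)}{(n+1)^2}+\frac{A^3}{(2A+(n-1)D)^2}. \tag{5}$$

*(c) Let $C$ be normal. Blind and lenient exchange attain (3). For $n\ge3$, lenient exchange attains (4) and blind exchange attains (5).*

*Proof.* (a) Apply (2) with the common signal $Z_1$. Then $\|X\|^2=A$ and $P_jX=X$ for $j\ne1$. Put $\tilde X=P_1X$, $d=\|\tilde X\|^2\ge D$ and $\rho=d/A$.

The operator $L=I+\sum_{j\ne1}P_j$ satisfies $L\ge I$ and $LX=nX$. For $q=P_1M^{-1}X$ we have $LM^{-1}X=X-q$. Therefore $Hq=\tilde X/n$, where $H=I+P_1L^{-1}P_1$ is positive definite. The component of $\tilde X$ along $X$ has squared norm $\rho d$, so

$$\langle\tilde X,H\tilde X\rangle\le d\,\bigl(2-(1-1/n)\rho\bigr).$$

By Cauchy–Schwarz,

$$d^2\le\langle\tilde X,H\tilde X\rangle\langle\tilde X,H^{-1}\tilde X\rangle\le d\,\bigl(2-(1-1/n)\rho\bigr)\,n\sqrt d\,\|q\|.$$

Thus $\|q\|^2\ge d/(2n-(n-1)d/A)^2$. This bound increases with $d$, and at $d=D$ it gives (3).

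(b) Apply (2) with the common signals $Z_2,\dots,Z_n$. Now $P_1X=X$ and $\|X\|^2=A$, so

$$\sqrt A\,\|P_1M^{-1}X\|\ge\langle X,M^{-1}X\rangle\ge\frac{A^2}{\langle X,MX\rangle}=\frac{A^2}{2A+\sum_{j\ne1}\|P_jX\|^2}.$$

Each $\|P_jX\|^2$ is at most $A$, and equals $D$ under an exact rule.

(c) In case (a), $d=D$. Let $\bar Z$ be the average of the rivals' signals, and $\bar\eta$ the average noise in insurer 1's copies. Then $X$ is a multiple of $W=\bar Z-\mathbb E[\bar Z\mid Z_1]$, and $\tilde X$ is a multiple of $W+\bar\eta$. The rivals know nothing about $\bar\eta$, so $P_j\tilde X$ is a multiple of $X$ for $j\neq1$. Taking the inner product with $X$ shows that $P_j\tilde X=\rho X$. Hence $H\tilde X=(2-(1-1/n)\rho)\tilde X$, which gives equality.

In case (b), lenient exchange with $n\ge3$ shows $Z$ to everyone, which gives (4). Under blind exchange $X=cW$ for a constant $c$, where now $W=Z_1-\mathbb E[Z_1\mid Z_2,\dots,Z_n]$. Moreover $P_jX=(D/A)\,c\,(W+\eta_{j1})$ for $j\ne1$. For $n\ge3$ the noise terms sum to zero. So $X$ is an eigenvector of $M$, and equality holds in (5). ∎

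## 4. Analysis of the market's equilibria

The proofs of the remaining results are in the appendix.

### 4.1. Market with open exchange

Label the insurers so that $s_1\ge\dots\ge s_n$, and put $s_{n+1}=s_0$ and $R_k=\sum_{j=k+1}^ns_j$. We call the profile a **ladder** if, for $k=n,n-1,\dots,1$,

$$s_k\in\arg\max_{t\ge s_{k+1}}G_k(t),\qquad G_k(t)=\frac{V(kt+R_k)}{(k+1)^2}-bh(t). \tag{6}$$

Ladders exist because $V$ is bounded and $h$ is not.

**Proposition 1.** *Consider open exchange.*

*(i) A NE exists, possibly in mixed strategies. In every NE, the probability that two insurers choose the same precision above $s_0$ is zero.*

*(ii) Under diminishing returns, the pure NE are exactly the ladders, up to relabeling. Their net profits satisfy $J_1\ge\dots\ge J_n$.*

*(iii) If (E) also holds, then $T_n\ge\sum_i\hat s_i$ for every ladder and every pure NE $\hat s$ under the mandate. Expected consumer surplus is at least as high in the ladder as in $\hat s$.*

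An insurer of rank $k$ that adds one unit of precision obtains $k$ units, counting those that it receives in return. But $k$ firms know these units, so their value carries the factor $1/(k+1)^2$. Since $k/(k+1)^2$ decreases with $k$, the unit just above a tie is worth more than the unit just below it. Without competition the factor $1/(k+1)^2$ is absent, and the comparison goes the other way.

**Corollary 1.** *In the baseline model the ladder is unique, except for at most $n$ values of $\alpha$ when the other parameters are fixed. If the insurer of rank $k$ invests, then*

$$\tau+ks_k+R_k=\frac{1+\sqrt{1-4\kappa(k+1)^2(\tau+R_k)}}{2\kappa(k+1)^2},\qquad k(k+1)^2\kappa<m_k<4k(k+1)^2\kappa .$$

Thus, among investing insurers, noise grows as the cube of rank, with constants that do not depend on $n$, $\sigma$ or $m_0$.

### 4.2. Markets with equal investments

We now allow every reciprocal rule. Recall that

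$$\lambda_n=\frac{3n^2-3n+2}{(n+1)^3}.$$

**Proposition 2.** *(i) If a reciprocal rule sustains $s$, then $bh'(s)\le\lambda_nV'(ns)$.*

*(ii) Let $C$ be normal and $n\ge3$. Some reciprocal rule sustains $s$ if and only if lenient exchange does. Some exact rule sustains $s$ if and only if blind exchange does.*

*(iii) Let $C$ be normal with $\sigma\ge m_0$, and assume (E). If $bh'(s_0)\ge\lambda_nV'(ns_0)$, no reciprocal rule sustains any $s>s_0$. Otherwise the equation $bh'(\bar s)=\lambda_nV'(n\bar s)$ has a unique solution $\bar s>s_0$. This is the highest precision that any reciprocal rule sustains, and lenient exchange sustains it.*

**Remark 1.** With a common precision and full sharing, total surplus is $\frac{n(n+2)}{2b(n+1)^2}(a^2+V(ns))-nh(s)$. An interior maximizer satisfies $bh'(s)=\frac{n(n+2)}{2(n+1)^2}V'(ns)$. Since $(n-1)(n-2)(n-3)\ge0$, the coefficient $\lambda_n$ is at most two thirds of this one. So no reciprocal rule sustains such a maximizer.

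Table 1 illustrates the results with parameters close to those of the investing example in Barreto et al. In this duopoly, hiding the degraded copy is enough to permit equal investments.

| Rule | Noise $(m_1,m_2)$ | Posterior variances of $C$ |
|---|---|---|
| Mandate | 21.7, 54 | 14.0, 14.0 |
| Open exchange | 8.9, 20.7 | 6.0, 9.6 |
| Blind exchange, at $\bar s$ | 14.9, 14.9 | 7.1, 7.1 |

*Table 1. Equilibria of the baseline duopoly with $m_0=54\kappa$ and $\sigma=144\kappa$, in units of $\kappa$.*

For $n\ge3$, lenient exchange gives the surplus data of a sole leader away, so it is not exact. In larger markets some departure from exactness is unavoidable.

**Proposition 3.** *Consider the baseline model.*

*(i) If $n\ge9$, no exact rule sustains any $s>s_0$, whatever the parameters.*

*(ii) If $2\le n\le8$, blind exchange sustains $\bar s$ whenever $\sigma\ge m_0$ and $m_0/\kappa$ is sufficiently large.*

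The last result of this section shows that equal investments come at a cost, even when inexact rules are allowed.

**Proposition 4.** *Assume diminishing returns and $n\ge8$. Suppose that a reciprocal rule sustains $s$. Then every ladder has $s_1\ge s$. If $h$ is concave, the ladder's total precision $T_1=\sum_js_j$ exceeds $ns$. If $C$ is also normal, then*

$$\frac{\tau+T_1}{\tau+ns}\ge\frac1{2\sqrt{\lambda_n}}>\sqrt{\frac{n+1}{12}} .$$

*For each $n\le7$, the conclusion $T_1>ns$ fails in an example with normal claims and linear costs.*

## 5. Relaxing the normal approximation

Propositions 1(i) and 2(i) require only that $C$ have finite variance. Propositions 1(ii), 1(iii) and 4 require diminishing returns, which by (1) can fail for skewed claims. Heavy tails alone are not an obstacle.

**Proposition 5.** *Suppose that $C$ has a density $e^{-U}$, where $U$ is twice continuously differentiable and $|U''|\le K$. Then $V$ is concave on $[3K,\infty)$. In particular, returns are diminishing if $m_0\le n/(3K)$.*

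For example, a Student distribution with $\nu>2$ degrees of freedom and scale $\omega$ has power-law tails and $K=(\nu+1)/(\nu\omega^2)$. When $m_0\le n/(3K)$, its ladders are exact equilibria, and no approximation by a normal distribution is involved.

## 6. Discussion and Conclusions

Under diminishing returns, open exchange answers the concern about free-riding: an insurer that invests more earns at least as much, net of its investment. It does not answer a demand for equal contributions. A regulator who wants those must decide what each contributor may learn about the copies of its data. In the baseline model with nine or more insurers, even this is insufficient, and the rule must sometimes return more than it receives.

The model has limitations. As in Barreto et al., firms are identical, quality is observable and quantities are not constrained to be positive. We have not ranked the rules by total surplus. Our bounds over all reciprocal rules concern pure symmetric equilibria, and they leave open which rule is best when asymmetric equilibria are allowed. We also leave open whether open exchange always has a pure NE when returns are not diminishing.

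## Appendix A. Additional results and proofs

### A.1. Market with open exchange

Let $w(k)=k/(k+1)^2$, which is strictly decreasing for $k\ge1$.

**Lemma 3.** *Fix the rivals of insurer $i$. Put $k(t)=1+\#\{j\ne i:s_j>t\}$ and $T(t)=t+\sum_{j\ne i}\min(t,s_j)$. Under open exchange,*

$$\Pi_i=\frac{V(ns_0)}{(n+1)^2}+\int_{s_0}^{s_i}w(k(t))\,V'(T(t))\,dt. \tag{7}$$

*Proof.* Order the insurers by precision. Their information sets are nested, and $\|P_kC\|^2=V(T_k)$. Put $\Delta_k=(P_k-P_{k+1})C$ for $k<n$, and $\Delta_n=P_nC$. These variables are orthogonal. The projection $P_j$ fixes $\Delta_k$ if $j\le k$ and annihilates it otherwise, so $M\Delta_k=(k+1)\Delta_k$. Every $P_j$ annihilates $C-P_1C$. Therefore

$$\Pi_i=\frac{V(ns_n)}{(n+1)^2}+\sum_{k=i}^{n-1}\frac{V(ks_k+R_k)-V(ks_{k+1}+R_k)}{(k+1)^2}. \tag{8}$$

For $k\ge i$ and $t\in(s_{k+1},s_k)$ we have $k(t)=k$ and $T(t)=kt+R_k$. So (8) equals (7). ∎

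*Proof of Proposition 1.* (i) Payoffs are continuous by (7). Since $0\le\Pi_i\le\sigma$, every precision with $bh>\sigma$ is dominated by $s_0$. A symmetric or asymmetric mixed NE therefore exists, because every game with compact metric strategy spaces and continuous payoffs has one (Glicksberg, 1952).

A tie above $s_0$ with positive probability requires two insurers $i,j$ to have an atom at the same $x>s_0$. The integrand in (7) is locally bounded, uniformly in the rivals' choices, since $ns_0\le T(t)\le nt$. So $i$'s expected payoff has one-sided derivatives at $x$. The right derivative minus the left one is

$$b^{-1}\,\mathbb E\Bigl[\bigl(w(1+\#\{l\ne i:s_l>x\})-w(1+\#\{l\ne i:s_l\ge x\})\bigr)V'(T(x))\Bigr]>0 .$$

Hence $x$ is not a best response, which is a contradiction.

(ii) Take an ordered profile and the insurer of rank $k$. By (7), $b$ times its marginal payoff is $\psi(t)=w(k(t))V'(T(t))-bh'(t)$. We make three comparisons.

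- On $(s_{j+1},s_j)$ with $j\ge k$, we have $\psi=G_j'$.
- On $(s_j,s_{j-1})$ with $2\le j\le k$, and on $(s_1,\infty)$ with $j=1$, we have $k(t)=j$ and $T(t)=jt+R_j+s_j-s_k\ge jt+R_j$. Concavity gives $\psi\le G_j'$.
- For $t>s_k$, we have $k(t)\le k$ and $T(t)\le kt+R_k$. Concavity gives $\psi\ge G_k'$.

Suppose that the profile is a ladder. A downward deviation crosses intervals of the first kind, each from its upper end $s_j$. An upward deviation crosses intervals of the second kind, each from its lower end $s_j$. Since $s_j$ maximizes $G_j$ on $[s_{j+1},\infty)$, no full or partial crossing raises the payoff. So the profile is a NE.

Conversely, in a NE the first and third comparisons bound $G_k(t)-G_k(s_k)$, for every $t\ge s_{k+1}$, by $b$ times the gain from deviating to $t$. That gain is nonpositive, so (6) holds.

Finally, (8) gives $b(J_k-J_{k+1})=G_k(s_k)-G_k(s_{k+1})\ge0$.

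(iii) Put $\hat T=\sum_i\hat s_i$ and suppose that $\hat T>ns_n$. The function $x(\ell)=\sum_i\min(\hat s_i,\ell)$ increases from $ns_0$ to $\hat T$ on $[s_0,\max_i\hat s_i]$. Choose $\ell_0$ with $x(\ell_0)=ns_n$, and put $d_i=(\hat s_i-\ell_0)^+$.

Under the mandate, $\Pi_i=V(\hat T)/(n+1)^2$, and no insurer gains by lowering its precision by $d_i$. Summing these conditions and using concavity,

$$b\int_{\ell_0}^{\max\hat s_i}h'(\ell)\,x'(\ell)\,d\ell\le\sum_i\frac{V(\hat T)-V(\hat T-d_i)}{(n+1)^2}\le\frac{V(\hat T)-V(ns_n)}{(n+1)^2}.$$

Since $x(\ell)/n\le\ell<x(\ell)$, condition (E) gives $h'(\ell)>h'(x(\ell)/n)/n$. The left side therefore exceeds $b[h(\hat T/n)-h(s_n)]$. Thus $G_n(\hat T/n)>G_n(s_n)$, which contradicts (6).

Expected consumer surplus is $\frac b2\mathbb E[(\sum_iq_i)^2]$. Under the mandate it equals $\frac{n^2}{2b(n+1)^2}(a^2+V(\hat T))$. Under open exchange,

$$b\sum_iq_i=\frac{na}{n+1}-\sum_k\frac{k}{k+1}\Delta_k .$$

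Keeping only the constant and the term $k=n$ gives the lower bound $\frac{n^2}{2b(n+1)^2}(a^2+V(T_n))$. ∎

*Proof of Corollary 1.* With $y=kt$, the sign of $G_k'(t)$ is that of

$$\frac{y}{(\tau+R_k+y)^2}-\kappa(k+1)^2 .$$

This expression increases up to $y=\tau+R_k$ and then decreases. So $G_k$ has at most one interior local maximum, at the larger root, and there $y>\tau+R_k$. By Proposition 1, an investing insurer has $s_k>s_{k+1}$, so it is at this root. This gives the formula. It also gives

$$\kappa(k+1)^2y=\Bigl(\frac{y}{\tau+R_k+y}\Bigr)^2\in\bigl(\tfrac14,1\bigr),$$

and the bounds follow from $m_k=k/y$.

If $s_{k+1}>s_0$, the endpoint cannot solve (6), since we could then complete a ladder with a tie. So (6) can have two solutions only if $s_{k+1}=s_0$ and $R_k=(n-k)s_0$, and then $s_0$ is one of them. If $s_0$ is optimal at some $\kappa$, it is uniquely optimal at every larger $\kappa$. Each $k$ thus contributes at most one exceptional value. ∎

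### A.2. Markets with equal investments

Put $\beta=2(n-1)^2/(n+1)$, so that $n+\beta=(n+1)^2\lambda_n$. Let $t<s$. In (3), use $(1+z)^{-2}\ge1-2z$ and $D(1-D/A)\le A-D$. This shows that every reciprocal rule satisfies

$$(n+1)^2\bigl(\Pi(s)-\Pi(t)\bigr)\le V(ns)-V(nt)+\frac{\beta}{n-1}\bigl[V(t+(n-1)s)-V(nt)\bigr]. \tag{9}$$

*Proof of Proposition 2.* (i) A NE requires $b[h(s)-h(t)]\le\Pi(s)-\Pi(t)$. Apply (9), divide by $s-t$ and let $t\uparrow s$.

(ii) All reciprocal rules give the same $\Pi(s)$. By Lemma 2, lenient exchange minimizes every deviation payoff among reciprocal rules. Blind exchange does so among exact rules.

(iii) Here $\tau\le s_0$. So $sV'(ns)=s/(\tau+ns)^2$ decreases strictly to zero on $[s_0,\infty)$, while $sh'(s)$ is positive and nondecreasing. Together with (i), this proves every claim except that $\bar s$ is sustained.

Write $s=\bar s$ and $\Lambda=\lambda_nsV'(ns)=bsh'(s)$. By (E), $b[h(t)-h(s)]\ge\Lambda\log(t/s)$ for all $t\geq s_0$. It therefore suffices to prove

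$$\Pi(t)-\Pi(s)\le\Lambda\log(t/s). \tag{10}$$

*Downward deviations.* Let $u=t/s<1$ and $y=(\tau+ns)/(\tau+nt)$. Equality holds in (3), with

$$D=\frac{(n-1)t}{(\tau+t)(\tau+nt)},\qquad z=\frac{n-1}{n+1}(1-u)\frac{\tau+t}{\tau+nt}.$$

Put $\gamma=2(n-1)/(n+1)^2$. Since $\tau\le t$, we have $z\le\gamma(1-u)$, and hence $1+z\le u^{-\gamma}$. For the same reason, and by the AM–GM inequality,

$$y\ge\frac{1+n/u}{n+1}\ge u^{-n/(n+1)}.$$

Also $1-(1+z)^{-2}\ge2z(1+z)^{-3/2}$. Therefore

$$\frac{(n+1)^2(\Pi(s)-\Pi(t))}{sV'(ns)}\ge(1-u)\bigl[ny+\beta\,u^{1+3\gamma/2}y^2\bigr]\ge(1-u)\bigl[nu^{-e_1}+\beta u^{-e_2}\bigr],$$

where $e_1=n/(n+1)$ and $e_2=(n-1)(n-2)/(n+1)^2$. These exponents satisfy

$$ne_1+\beta e_2-\frac{n+\beta}2=\frac{(n-1)(n-2)(n-3)(3n-1)}{2(n+1)^3}\ge0 .$$

By the weighted AM–GM inequality, the last bracket is at least $(n+\beta)u^{-1/2}$. Since $(1-u)u^{-1/2}\ge\log(1/u)$, we obtain (10).

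*Upward deviations.* Put $r=\tau/s+n-1\in[n-1,n]$. For every $t$,

$$tV'(t+(n-1)s)=\frac{t}{(sr+t)^2}\le\frac1{4sr}\le\frac{(n+1)^2}{4n}\,sV'(ns). \tag{11}$$

For $n\ge3$, equality holds in (4). Hence $t\,\Pi'(t)\le sV'(ns)/(4n)\le\Lambda$.

For $n=2$, use the notation of Lemma 2(b), with $\rho=D/A$ and $\tilde X=P_2X$. As in Lemma 2(c), $P_1\tilde X=\rho X$. So $M(2X-\tilde X)=(4-\rho)X$, and (2) gives

$$\Pi(t)=\frac{V(s)}9+\frac{A(2A-D)^2}{(4A-D)^2}.$$

With $\zeta=4A/D-1\ge3$, the derivative of the last term in $A$ is $\frac14(1+\zeta^{-2}-2\zeta^{-3})\le\frac7{27}$. By (11),

$$t\,\Pi'(t)\le\tfrac7{27}\cdot\tfrac98\,sV'(2s)<\tfrac8{27}\,sV'(2s)=\Lambda .$$

In both cases, integration gives (10). ∎

*Proof of Proposition 3.* Put $r=\tau/s+n-1$ and $N=r+1$, and consider a deviation to $t=vs$ with $v>1$. In Lemma 2(b) we have $D=1/(srN)$ and $x:=A/D=vN/(r+v)\in(1,N)$. By (5), under an exact rule,

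$$\Pi(t)-\Pi(s)\ge D\,g(x),\qquad g(x)=\frac{x^3}{(2x+n-1)^2}-\frac1{(n+1)^2}.$$

The added investment, multiplied by $b$, is $\kappa\log v$. If $s$ is sustained, Proposition 2(i) gives $\kappa\le D\lambda_nr/N$. Equality holds at $s=\bar s$.

(i) Let $n\ge9$, so that $r\ge n-1\ge 8$. The sequence $\lambda_n$ decreases for $n\ge3$, so $\lambda_n\le\lambda_9=0.218$. Take $v=5r$, which gives $x=5N/6$. The AM–GM inequality gives $r(r+\frac58)^2(r+\frac{11}4)\le N^4$. Replacing $n-1$ by $r$ in the first term of $g$,

$$\frac Nr\,g(x)\ge\frac{125}{1536}\,\frac{N^4}{r(r+\frac58)^2}-\frac9{800}\ge\frac{125}{1536}\Bigl(r+\frac{11}4\Bigr)-\frac9{800}.$$

At $r=8$ the right side exceeds $0.86$, whereas $0.218\log(5r)<0.81$. Its slope also exceeds $0.218/r$ for $r\ge8$. Hence $g(x)>\lambda_n(r/N)\log v$, and the deviation is profitable.

(ii) Since $\tau\le s_0$, the precision $\bar s$ exists once $m_0/\kappa>(n+1)^2/\lambda_n$. It satisfies $\tau/\bar s\le(n+1)^2\kappa/(\lambda_nm_0)$, so $r\to n-1$ as $m_0/\kappa\to\infty$. The proof of Proposition 2(iii) covers $n=2$, and also all downward deviations.

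For $3\le n\le8$, blind exchange attains (5). We must therefore show that $g\le c\,\ell$ on $[1,N)$, where

$$c=\lambda_n\frac rN,\qquad \ell(x)=\log v=\log\frac{xr}{N-x}.$$

The function $g$ is convex, since $g''=6(n-1)^2x/(2x+n-1)^4$. The function $\ell$ is concave up to $N/2$ and convex afterwards, and $g(1)=\ell(1)=0$.

On $[N/2,3N/4]$, bound $\ell$ from below by its tangent at $3N/4$. On $[3N/4,N)$, use its tangent at $5N/6$. After these replacements, $g-c\,\ell$ is convex on each of the three intervals, so only the endpoints need checking. It is enough that the following three ratios be smaller than $c$:

$$\frac{g(N/2)}{\log(3r)-4/3},\qquad\frac{g(3N/4)}{\log(5r)-3/5},\qquad\frac{g(N)}{\log(5r)+6/5}.$$

The table gives their values at $r=n-1$, with the ratios rounded up and $c$ rounded down.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| First ratio | .159 | .143 | .144 | .148 | .153 | .160 |
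| Second ratio | .122 | .140 | .155 | .170 | .185 | .199 |
| Third ratio | .103 | .126 | .146 | .165 | .183 | .201 |
| $c$ | .208 | .228 | .229 | .223 | .214 | .204 |

These finitely many inequalities are strict, and both sides are continuous in $r$. They therefore hold for all $r$ close to $n-1$. ∎

*Proof of Proposition 4.* The identity

$$1-4\lambda_n=\frac{(n-1)^2(n-7)}{(n+1)^3}$$

shows that $\lambda_n<1/4$ exactly when $n\ge8$.

Suppose that $t=s_1<s$, and put $\delta=V(nt+s-t)-V(nt)>0$. By concavity, the right side of (9) is at most $(n+\beta)\delta$. Since $s$ is sustained and $R_1+t\le nt$,

$$b[h(s)-h(t)]\le\lambda_n\delta<\tfrac14\bigl[V(R_1+s)-V(R_1+t)\bigr].$$

Thus $G_1(s)>G_1(s_1)$, which contradicts (6). Hence $s_1\ge s$.

If $h$ is concave, then $G_1'(s_1)\le0$ and Proposition 2(i) give

$$\tfrac14V'(T_1)\le bh'(s_1)\le bh'(s)\le\lambda_nV'(ns).$$

So $V'(T_1)<V'(ns)$, and therefore $T_1>ns$. For normal $C$, substitute $V'(T)=(\tau+T)^{-2}$ and use $\lambda_n<3/(n+1)$.

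Finally, take normal claims with $\sigma\ge m_0$, and a linear $h$ with small slope. Lenient exchange sustains $\bar s$. The ladder has $s_1>s_0$, and hence $s_1>s_2$. So $\frac14V'(T_1)=bh'=\lambda_nV'(n\bar s)$. For $n\le7$ this gives $T_1\le n\bar s$. ∎

### A.3. Non-normal claims

*Proof of Proposition 5.* Let $T\ge3K$. Given a signal of precision $T$, the density of $C$ is proportional to $e^{-W}$, where $W(c)=U(c)+Tc^2/2-yc$ for some $y$. Thus $T-K\le W''\le T+K$. All moments below are conditional on the signal.

Put $X=C-\mathbb E[C]$. Integration by parts gives

$$\mathbb E[W'(C)]=0,\qquad\mathbb E[XW'(C)]=1,\qquad\mathbb E[X^2W'(C)]=0 .$$

Hence $T\mu_3=-\operatorname{Cov}(X^2,U'(C))$. Since $W'$ and $U'$ are Lipschitz, we also have $1\le(T+K)\mu_2$ and $\operatorname{Var}U'(C)\le K^2\mu_2$.

The inequality of Brascamp and Lieb (1976), $\operatorname{Var}f(C)\le\mathbb E[f'(C)^2/W''(C)]$, gives $\operatorname{Var}(X^2)\le4\mu_2/(T-K)$. Therefore

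$$\mu_3^2\le\frac{4K^2\mu_2^2}{T^2(T-K)}\le\frac{4K^2(T+K)}{T^2(T-K)}\,\mu_2^3\le\frac89\,\mu_2^3 .$$

By (1), $V''(T)\le0$. ∎

## References

Barreto, C., Reinert, O., Wiesinger, T., Franke, U., 2023. Duopoly insurers' incentives for data quality under a mandatory cyber data sharing regime. arXiv:2308.00795.

Bergemann, D., Morris, S., 2013. Robust predictions in games with incomplete information. *Econometrica* 81.

Brascamp, H.J., Lieb, E.H., 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis* 22.

Chen, Y., Zhu, X., Kandasamy, K., 2023. Mechanism design for collaborative normal mean estimation. *NeurIPS*.

Colin-Mourre, M., Garrido-Lucero, F., Loiseau, P., 2026. Pareto-optimal and strategyproof data-sharing between competitors. arXiv:2611.26108.

Gal-Or, E., 1985. Information sharing in oligopoly. *Econometrica* 53.

Glicksberg, I.L., 1952. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS* 3.

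Guo, D., Wu, Y., Shamai, S., Verdú, S., 2011. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Transactions on Information Theory* 57.

Hakim, R., Papadimitriou, C., Yannakakis, M., 2026. Fair data-exchange mechanisms. arXiv:2602.11417.

Hellwig, C., Veldkamp, L., 2009. Knowing what others know: coordination motives in information acquisition. *Review of Economic Studies* 76.

Insurance Europe, 2020. Response to the EIOPA strategy on cyber underwriting, as quoted in Barreto et al. (2023).

Kirby, A.J., 1988. Trade associations as information exchange mechanisms. *RAND Journal of Economics* 19.

Lambert, N.S., Martini, G., Ostrovsky, M., 2018. Quadratic games. NBER Working Paper 24914.

Li, L., McKelvey, R.D., Page, T., 1987. Optimal research for Cournot oligopolists. *Journal of Economic Theory* 42.

Liu, Y., Rahimian, M.A., 2026. Mechanism design for privacy-preserving information sharing in oligopoly competition. arXiv:2606.02348.

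Moulin, H., Shenker, S., 1992. Serial cost sharing. *Econometrica* 60.

Ponssard, J.-P., 1979. The strategic role of information on the demand function in an oligopolistic market. *Management Science* 25.

Radner, R., 1962. Team decision problems. *Annals of Mathematical Statistics* 33.

Tsoy, N., Konstantinov, N., 2023. Strategic data sharing between competitors. arXiv:2305.16052.
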